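\documentclass{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\prob}{\mathsf{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\cauchy}{\mathcal{C}(1)}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\allowdisplaybreaks

\begin{document}

\title[Drift estimation from few or irregular observations]{Explosive Ornstein--Uhlenbeck processes with power-type Volterra noise: optimal estimation from few or irregular observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G22, 60G15, 62F12, 62M09, 62K05}


\keywords{Gaussian Volterra process, Ornstein--Uhlenbeck process, Cauchy distribution, local minimax risk, sampling design}

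\begin{abstract}
We consider the explosive Ornstein--Uhlenbeck process driven by a Gaussian Volterra process whose kernel has three exponents $\alpha,\beta,\gamma$. The least squares estimator of the drift $\theta>0$, computed from the whole path on $[0,T]$, is known to be asymptotically Cauchy. We show that its rate is not optimal for $\gamma\ge-1/2$. The optimal error has order $T^{\alpha+\beta}e^{-\theta T}$, and exactly $\lfloor\gamma+7/2\rfloor$ observations are needed to reach this order. For every smaller number of observations (at least two), possibly chosen sequentially, we find the local minimax rate and constant in closed form, the exponents being known. We also find the optimal rate for every set of observation times that ends at $T$, has gaps at least $1$, and has last gap at most $T/4$.
\end{abstract}

\maketitle

\section{Introduction}\label{s:1}
Fractional Brownian motion is governed by one number, the Hurst index, which fixes both its growth and its smoothness. These two properties are decoupled in the family of Gaussian Volterra processes
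\begin{equation}\label{eq:X}
X_t=\int_0^ts^{\alpha}\int_s^t u^{\beta}(u-s)^{\gamma}\,du\,dW_s,\quad t\ge0,
\end{equation}
studied by Mishura and Shklyar \cite{Part1,Part2}. Here $W$ is a Wiener process, and we always assume that
\begin{equation}\label{eq:cond}
\alpha>-\tfrac12,\qquad \gamma>-1,\qquad \rho\coloneqq\alpha+\beta+\gamma+\tfrac32>0.
\end{equation}
Then $X$ is $\rho$-self-similar and has a continuous modification. Our subject is the estimation of $\theta>0$ in the equation
\begin{equation}\label{eq:Z}
Z_t=\theta\int_0^tZ_s\,ds+X_t.
\end{equation}

The usual estimator is the least squares one, $\hat\theta_T=Z_T^2/(2\int_0^TZ_s^2ds)$. Its Cauchy limit was found in \cite{belfadli} for fractional Brownian noise and in \cite{emeso} for a class of Gaussian noises. For the noise \eqref{eq:X}, Mishura, Ralchenko and Shklyar \cite[Theorem~4.3]{MRS} proved that $e^{\theta T}(\hat\theta_T-\theta)$ has a Cauchy limit after division by
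\begin{equation}\label{eq:old}
T^{\alpha+\beta},\qquad T^{\alpha+\beta}\sqrt{\log T},\qquad T^{\alpha+\beta+\gamma+1/2}
\end{equation}
for $\gamma<-\frac12$, $\gamma=-\frac12$ and $\gamma>-\frac12$, respectively. We know of no stronger result for this model; the recent paper \cite{MRY} uses the same noise in a different, singular equation. More is known for simpler noises. Tanaka \cite{Tanaka} obtained the Cauchy limit of the maximum likelihood estimator in the fractional Brownian case. Discrete observations on regular grids were treated by Shimizu \cite{Shimizu}, who proved local asymptotic mixed normality for Wiener noise, and by Jiang et al.\ \cite{Jiang} for fractional noise.

In this paper we determine how the best possible accuracy depends on the observations. It turns out that \eqref{eq:old} is the accuracy available from just \emph{two} values of $Z$, and that it is the first step of an infinite hierarchy. With $m+2$ values, the transition moves from $\gamma=-\frac12$ to $\gamma=m-\frac12$. The corresponding rate is attained by an explicit estimator that does not involve $\alpha,\beta,\gamma$, and no choice of $m+2$ observation times improves it. For $\gamma\ge m-\frac12$ we also find the exact minimax constant when the exponents are known. Thus, for $\gamma\ge-\frac12$, three observations outperform $\hat\theta_T$ by an unbounded factor, and for all $\gamma$ the rate of the continuous record is reached with $\lfloor\gamma+\frac72\rfloor$ observations and no fewer. For irregular observations ending at $T$, with gaps at least $1$ and last gap at most $T/4$, we express the optimal rate through the gaps.

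The proofs reduce \eqref{eq:Z} to a conditionally Gaussian shift model. We then measure the information in a set of times by a reproducing kernel norm, as Sacks and Ylvisaker \cite{SY} did for regression, and evaluate this norm by solving an interpolation problem in a fractional Sobolev space. The Bayes lower bound and the discretized one-step estimator are standard devices of Le Cam's theory \cite{LY}.

Section~\ref{s:2} introduces the estimators based on $m+2$ observations and establishes their Cauchy limits. Section~\ref{s:3} identifies the best accuracy for a given set of times. Section~\ref{s:4} contains the minimax bound for a fixed number of observations, and Section~\ref{s:5} treats irregular observations. Facts about the Volterra operator and about divided differences are gathered in Appendices~\ref{s:A} and~\ref{s:B}.

\section{Drift parameter estimation by finitely many observations}\label{s:2}
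Put
\[
\kappa=\alpha+\beta,\qquad \nu=\gamma+\tfrac12,\qquad q=\gamma+1,\qquad k_s(t)=t^\beta(t-s)^\gamma\mathbf 1_{t>s},
\]
and $\gamma^{\underline m}=\gamma(\gamma-1)\cdots(\gamma-m+1)$, $\gamma^{\underline0}=1$. We write $\|\cdot\|$ for the norm in $L^2[0,T]$, $\|\cdot\|_2$ for the mean-square norm, and $\cauchy$ for a standard Cauchy variable. The horizon $T$ is large. Constants $C$, and those implied by $O$ and $\asymp$, depend neither on $T$ nor on the observation set, and they are locally uniform in $\theta$.

By \cite[formula (14)]{Part2}, for piecewise smooth $g$,
\begin{equation}\label{eq:int}
\int_0^Tg\,dX=\int_0^Ts^\alpha\int_0^Tg(t)k_s(t)\,dt\,dW_s.
\end{equation}
The solution of \eqref{eq:Z} is $Z_t=e^{\theta t}\xi_t$, where $\xi_t=\int_0^te^{-\theta s}dX_s$. As $t\to\infty$, $\xi_t$ converges a.s.\ and in mean square to a nondegenerate centered Gaussian variable $\xi$; in the notation of \cite[Section~4]{MRS}, $\xi=\theta\eta_\infty$. Since the kernel is nonnegative,
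\begin{equation}\label{eq:xi}
\|\xi_t-\xi_s\|_2\le e^{-\theta s}\|X_T\|_2=CT^\rho e^{-\theta s},\quad 0\le s\le t\le T.
\end{equation}

Fix an integer $m\ge0$, a step $\Delta>0$, and real numbers $c_0,\dots,c_{m-1}$ (zeros are allowed). Let $c_m=1$ and $\nabla g(t)=(g(t)-g(t-\Delta))/\Delta$. Define
\begin{equation}\label{eq:est}
\tilde\theta_T=\frac1\Delta\log\left|\frac{\cD Z_T}{\cD Z_{T-\Delta}}\right|,
\qquad \cD=\sum_{j=0}^mc_jT^{j-m}\nabla^j .
\end{equation}
This estimator uses the $m+2$ values $Z_{T-j\Delta}$, $0\le j\le m+1$. Its normalization is
\[
\lambda_m=\lambda_m(T)=
\begin{cases}
T^{\kappa},&\gamma<m-\frac12,\\
T^{\kappa}\sqrt{\log T},&\gamma=m-\frac12,\\
T^{\kappa+\nu-m},&\gamma>m-\frac12.
\end{cases}
\]
Note that $\lambda_0$ is exactly \eqref{eq:old}.

\begin{thm}\label{th:upper}
Assume \eqref{eq:cond}. The estimator $\tilde\theta_T$ is strongly consistent and, locally uniformly in $\theta>0$,
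\[
\frac{e^{\theta T}}{\lambda_m}\bigl(\tilde\theta_T-\theta\bigr)\dto
\left(\frac{\Delta}{1-e^{-\theta\Delta}}\right)^{m}\frac{\sigma}{\|\xi\|_2}\,\cauchy,\quad T\to\infty.
\]
With $b_\Delta=(e^{\theta\Delta}-1)/(\theta\Delta)$, the constant $\sigma>0$ is as follows.
\begin{enumerate}
\item If $\gamma<m-\frac12$, then
$\sigma^2=\int_0^\infty\bigl(\frac1\Delta\int_0^\Delta e^{\theta x}\nabla^m(u-x)_+^\gamma\,dx\bigr)^2du$, where $\nabla$ acts on~$u$.
\item If $\gamma=m-\frac12$, then $\sigma=b_\Delta\gamma^{\underline m}$.
\item If $\gamma>m-\frac12$, then
$\sigma^2=b_\Delta^2\int_0^1s^{2\alpha}\bigl(\sum_{j=0}^mc_jk_s^{(j)}(1)\bigr)^2ds$.
\end{enumerate}
\end{thm}

\begin{proof}
Here the constants may depend on $\Delta$ and the $c_j$. Since $\xi_t\to\xi\ne0$, both $e^{-\theta T}\cD Z_T$ and $e^{-\theta(T-\Delta)}\cD Z_{T-\Delta}$ tend a.s.\ to $((1-e^{-\theta\Delta})/\Delta)^m\xi$. This gives consistency. Let $U_t=Z_t-e^{\theta\Delta}Z_{t-\Delta}=\int_{t-\Delta}^te^{\theta(t-s)}dX_s$. Then
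\[
\tilde\theta_T-\theta=\frac1\Delta\log\left|1+\frac{\cD U_T}{e^{\theta\Delta}\cD Z_{T-\Delta}}\right|.
\]
By joint Gaussianity, it is enough to show that the variance of $\cD U_T/(\Delta\lambda_m)$ tends to $\sigma^2$ and that its covariance with $\xi$ tends to zero. By \eqref{eq:int},
\[
\frac{\cD U_T}{\Delta}=\int_0^Ts^\alpha F_T(s)\,dW_s,\qquad
F_T(s)=\frac1\Delta\int_0^\Delta e^{\theta x}\cD k_s(T-x)\,dx.
\]
Put $u=T-s$. If $u\ge2(m+1)\Delta$, then $\nabla^jk_s$ is an average of $k_s^{(j)}$, and the Leibniz rule gives
\begin{equation}\label{eq:F1}
F_T(s)=T^\beta u^{\gamma-m}\bigl(b_\Delta\gamma^{\underline m}+O(1/u+u/T)\bigr).
\end{equation}
For smaller $u$ we have $F_T(s)=O(T^\beta)$, because $\gamma>-1$. Hence
\begin{equation}\label{eq:F2}
|F_T(s)|\le CT^\beta(1+u)^{\gamma-m},\quad 0<s<T.
\end{equation}
In particular, $\int_0^{T/2}s^{2\alpha}F_T^2\,ds=O(T^{2(\kappa+\nu-m)})$, which is negligible in the first two cases.

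1. For fixed $u$, the quantity $T^{-\kappa}s^\alpha F_T(s)$ tends to the function whose square is integrated in the definition of $\sigma^2$. This function is positive for $u<\Delta$. On $u\le T/2$ we apply dominated convergence, using \eqref{eq:F2}.

2. By \eqref{eq:F1}, $s^{2\alpha}F_T(s)^2=T^{2\kappa}u^{-1}(\sigma^2+O(1/u+u/T))$ for $2(m+1)\Delta\le u\le T/2$. So the variance is $T^{2\kappa}(\sigma^2\log T+O(1))$.

3. For $0<z<1$ we have $T^{m-\beta-\gamma}F_T(Tz)\to b_\Delta\sum_jc_jk_z^{(j)}(1)$, with the majorant $C(1+(1-z)^{\gamma-m})$. The limit is not identically zero, since $\gamma^{\underline m}>0$. Dominated convergence applies again.

In all cases, \eqref{eq:F2} gives $\lambda_m^{-2}\int_0^As^{2\alpha}F_T^2\,ds=O(T^{-2\alpha-1})$ for fixed $A$. Thus the normalized integrands tend weakly to zero in $L^2(0,\infty)$, and the covariance with $\xi$ vanishes in the limit. The argument is unchanged when $\theta$ runs through a convergent sequence, because $\xi_T\to\xi$ in mean square locally uniformly in $\theta$ by \eqref{eq:int}. This proves uniformity.
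\end{proof}

\begin{remark}\label{rem:best}
Let $\gamma>m-\frac12$. As $c_0,\dots,c_{m-1}$ vary, $\sum_jc_jk_s^{(j)}(1)$ runs through all functions $\gamma^{\underline m}(1-s)^{\gamma-m}p(s)$, where $p$ is a polynomial with $\deg p\le m$ and $p(1)=1$. For $a,b>-1$, the minimum of $\int_0^1(1-s)^as^bp(s)^2ds$ over such $p$ is the Christoffel function of the Jacobi weight at the endpoint. It equals
\[
\frac{m!\,\Gamma(m+b+1)\Gamma(a+1)\Gamma(a+2)}{\Gamma(m+a+2)\Gamma(m+a+b+2)},
\]
see \cite[Section~4.5]{Szego}. Hence the least value of $\sigma$ is $b_\Delta\varsigma_m$, where
\begin{equation}\label{eq:vs}
\varsigma_m^2=(\gamma^{\underline m})^2\,
\frac{m!\,\Gamma(2\alpha+m+1)\Gamma(2\gamma-2m+1)\Gamma(2\gamma-2m+2)}
{\Gamma(2\gamma-m+2)\Gamma(2\alpha+2\gamma-m+2)}.
\end{equation}
For $\gamma=m-\frac12$ we put $\varsigma_m=\gamma^{\underline m}$. In both cases, the best Cauchy scale in Theorem~\ref{th:upper} tends to $\theta^{-m}\varsigma_m/\|\xi\|_2$ as $\Delta\downarrow0$. For $\gamma\ge-\frac12$ the scale of $\hat\theta_T$ found in \cite{MRS} is $2\varsigma_0/\|\xi\|_2$, so two close observations already nearly halve it.
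\end{remark}

\section{Efficient estimation for a given set of observations}\label{s:3}
From now on $\alpha,\beta,\gamma$ are known, which only strengthens the lower bounds. Let
\[
If(t)=\int_0^tf(s)\,ds,\qquad \cM f(t)=\int_0^ts^\alpha k_s(t)f(s)\,ds.
\]
Shifting $W$ by $If$ shifts $X$ by $I\cM f$, and $\int_0^T|\cM f|\,dt\le CT^\rho\|f\|$. The inverse $\cL$ of $\cM$ is described in Lemma~\ref{l:op}. For $S\subset[0,T]$ define
\[
\|g\|_S=\sup\{|\mu g|:\|\mu Z\|_2\le1\},
\]
where $\mu$ runs through finitely supported signed measures on $S$ and $\mu g=\int g\,d\mu$. By the Riesz theorem and \eqref{eq:int}, $\|g\|_S$ is the least value of $\|f\|$ subject to
\begin{equation}\label{eq:rep}
g(t)=\ME\Bigl(Z_t\int_0^Tf\,dW\Bigr)=\int_0^te^{\theta(t-s)}\cM f(s)\,ds,\quad t\in S.
\end{equation}
In particular, for smooth $g$ vanishing near zero,
\begin{equation}\label{eq:full}
\|g\|_S\le\|g\|_{[0,T]}=\|\cL(g'-\theta g)\|.
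\end{equation}
Let $\chi$ be a translate of a fixed smooth step function, with $\chi=0$ on $(-\infty,T/2]$ and $\chi=1$ on $[T/2+1,\infty)$. Put
\[
\phi(t)=e^{\theta(t-T)},\qquad G_0(t)=(t-T)\phi(t),\qquad G=\chi G_0,\qquad r_T(S)=\frac{e^{-\theta T}}{\|G\|_S}.
\]
Then $G'-\theta G=\chi\phi+\chi'G_0$.

Fix a bounded, continuous, even loss function $w\ge0$, nondecreasing on $[0,\infty)$. The local risk of estimators $\check\theta_T$ at scale $\varrho_T$ is
\[
\mathcal R(\check\theta,\varrho_T)=\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{|\vartheta-\theta|\le M\varrho_T}
\ME_\vartheta w\left(\frac{\check\theta_T-\vartheta}{\varrho_T}\right).
\]
The following theorem shows that $r_T(S)$ is the best accuracy available from $Z|_S$.

\begin{thm}\label{th:eff}
Let $S=S_T\subset[0,T]$ contain $T$ and a point of $[3T/4,T-1]$, and let $r_T=r_T(S_T)$.
\begin{enumerate}
\item Any estimators based on $Z|_S$ satisfy $\mathcal R(\check\theta,r_T)\ge\ME w(\cauchy/\|\xi\|_2)$.
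\item There are estimators $\theta_T^*$ based on $Z|_S$ such that, for every $\theta>0$ and every $\theta_T=\theta+O(r_T)$, we have $(\theta_T^*-\theta_T)/r_T\dto\cauchy/\|\xi\|_2$ under $\prob_{\theta_T}$.
\item For the continuous record, $r_T([0,T])\sim\sqrt2\,\Gamma(q)\,\theta^{-\nu}T^\kappa e^{-\theta T}$.
\end{enumerate}
\end{thm}

\begin{remark}
For $\gamma<-\frac12$, the reflection formula shows that the efficient scale for the continuous record is $\sqrt{\cos\pi q}<1$ times the scale of $\hat\theta_T$. For fractional Brownian motion this factor is $\sqrt{\sin\pi H}$, in agreement with \cite{Tanaka}.
\end{remark}

We need two lemmata. The first replaces a change of the drift by a random shift in the direction $G$.

\begin{lemma}\label{l:shift}
Let $|h|\le\theta/2$ and $s\in[0,T/2]\cup\{T\}$. On $C[0,T]$, the total variation distance between the $\prob_{\theta+h}$-law of $Z$ and the $\prob_\theta$-law of $Z+he^{\theta T}\xi_sG$ is at most
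\[
CT^C\bigl(|h|e^{\theta T/2}+h^2e^{\theta T}+|h|e^{\theta(T-s)}\bigr).
\]
\end{lemma}

\begin{proof}
First take $s=T/2$. Put $\zeta=e^{\theta T}\xi_{T/2}$, $\tilde Z=Z+h\zeta G$ and $Y=Z-\zeta\chi\phi$. These processes are adapted, and
\[
\tilde Z=(\theta+h)I\tilde Z+X+Ib,\qquad b=-hY+h\zeta\chi'G_0-h^2\zeta G.
\]
For $t\ge T/2+1$ we have $Y_t=e^{\theta t}(\xi_t-\xi_{T/2})$. So \eqref{eq:xi} gives $\|Y_t\|_2\le CT^\rho e^{\theta T/2}$, and the same bound is clear for smaller $t$. Iterating the identity $Y=X-\zeta I(\chi'\phi)+\theta IY$, we get
\[
Y=\sum_{j<N}\theta^jI^j\bigl(X-\zeta I(\chi'\phi)\bigr)+\theta^NI^NY,
\]
where $N$ is taken from Lemma~\ref{l:op}. The functions $\chi'\phi$, $\chi'G_0$ and their derivatives are $O(Te^{-\theta T/2})$, the derivatives of $G$ are bounded on $[0,T]$, and $\|\zeta\|_2\le Ce^{\theta T}$. We apply Lemma~\ref{l:op} to each term and obtain $b=\cM f$ with
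\[
(\ME\|f\|^2)^{1/2}\le CT^C\bigl(|h|e^{\theta T/2}+h^2e^{\theta T}\bigr).
\]
The process $f$ is adapted, since $\cL$ is causal and the terms with the factor $\zeta$ vanish on $[0,T/2]$. For adapted $f$, the relative entropy of the law of $W+If$ with respect to Wiener measure is at most $\frac12\ME\|f\|^2$, see \cite[Proposition~1]{Lehec}. The process $\tilde Z$ is the solution with drift $\theta+h$ built from $W+If$ in place of $W$. So Pinsker's inequality proves the claim for $s=T/2$.

For other $s$, let $\eta$ be the standard normal Wiener integral such that $\ME Z_t\eta=G(t)/\|G\|_{[0,T]}$. Then $Z=Z^\perp+\eta G/\|G\|_{[0,T]}$ with $Z^\perp$ independent of $\eta$. Since $G(s)=G(T/2)=0$, both $\xi_s$ and $\xi_{T/2}$ are functions of $Z^\perp$. Given $Z^\perp$, the two shifts only translate $\eta$. Hence the distance between their laws is at most $|h|e^{\theta T}\|G\|_{[0,T]}\ME|\xi_s-\xi_{T/2}|$. It remains to use \eqref{eq:xi} and the bound $\|G\|_{[0,T]}\le CT^C$.
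\end{proof}

\begin{lemma}\label{l:bayes}
Let $Q_u$, $u\in\mathbb R$, be probability laws with $dQ_u/dQ_0=\exp(uA-u^2B/2)$. Suppose that $0\le B\le J$, where the statistic $J$ has the same law under all $Q_u$. Then, for any estimator $\check u$ and a standard normal $\eta$ independent of $J$,
\[
\sup_{|u|\le M}\ME_uw(\check u-u)\ge\ME w\bigl(\eta/\sqrt{J+1/M}\bigr)-\prob(|\eta|>\sqrt M)\sup w.
\]
\end{lemma}

\begin{proof}
Under the prior $\mathcal N(0,M)$, the posterior law is normal with variance $(B+1/M)^{-1}$. By Anderson's inequality, the posterior risk is minimal at the posterior mean. So the Bayes risk is at least the first term on the right. The second term bounds the contribution of $|u|>M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
1. Fix $t\in S\cap[3T/4,T-1]$. The measure $\mu=\delta_t-e^{\theta(t-T)}\delta_T$ satisfies $|\mu G|\ge e^{-\theta T/4}$ and $\|\mu Z\|_2\le CT^\rho$. Hence
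\begin{equation}\label{eq:rough}
r_T\le CT^\rho e^{-3\theta T/4}.
\end{equation}
By Lemma~\ref{l:shift}, uniformly in bounded $u$, the law of $Z|_S$ under $\theta+ur_T$ is within $o(1)$ of the law $Q_u$ of $(Z+u\xi_TG/\|G\|_S)|_S$. Let $\eta_T$ be the standard normal variable in the closed span of $Z|_S$ with $\ME Z_s\eta_T=G(s)/\|G\|_S$ on $S$. As in the proof of Lemma~\ref{l:shift}, $\eta_T$ is independent of $\xi_T$, and the shift only replaces $\eta_T$ by $\eta_T+u\xi_T$. Thus
\begin{equation}\label{eq:lamn}
dQ_u/dQ_0=\exp\bigl(u\xi_T\eta_T-u^2\xi_T^2/2\bigr).
\end{equation}
Now apply Lemma~\ref{l:bayes} with $J=\xi_T^2$.

2. We indicate the parameter value by a subscript. Put $\epsilon_\vartheta=1/\|G_\vartheta\|_{S,\vartheta}$. For each $\vartheta$, choose a finitely supported $\mu_\vartheta$ on $S$ with $\mu_\vartheta G_\vartheta=1$ and $\|\mu_\vartheta Z\|_{2,\vartheta}\le(1+1/T)\epsilon_\vartheta$. Let $\bar\theta$ be a point of the grid $\{\vartheta>0:e^{2\vartheta T/3}\in\mathbb N\}$ nearest to $(T-t)^{-1}\log|Z_T/Z_t|$, and define
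\[
\theta_T^*=\bar\theta+\mu_{\bar\theta}Z/Z_T.
\]
By \eqref{eq:xi}, the error before rounding is $O_{\prob}(T^\rho e^{-3\theta T/4})$, which is negligible compared with the mesh of the grid near $\theta$. So, with probability tending to one, $\bar\theta$ is one of the two grid points enclosing $\theta$. It is therefore enough to consider a deterministic value $\bar\theta=\vartheta$ with $|\vartheta-\theta|\le e^{-2\theta T/3}$.

In this case $\theta_T^*-\theta=\mu Z/Z_T$, where $\mu=\mu_\vartheta+(\vartheta-\theta)\delta_T$. We have
\[
\mu\bigl(Z+(\theta-\vartheta)Z_TG_\vartheta\bigr)=\mu_\vartheta Z.
\]
By Lemma~\ref{l:shift} at the point $\vartheta$, the law of $\mu Z$ under $\theta$ and that of $\mu_\vartheta Z$ under $\vartheta$ are at distance $o(1)$. Both are centered normal, so $\|\mu Z\|_{2,\theta}\sim\epsilon_\vartheta$. By \eqref{eq:full}, Lemma~\ref{l:op} and \eqref{eq:rough},
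\[
|\mu G_\theta-1|\le\|\mu Z\|_{2,\theta}\|G_\theta-G_\vartheta\|_{S,\theta}\le CT^Ce^{\theta T/4}|\theta-\vartheta|\to0.
\]
Hence $\epsilon_\theta\le(1+o(1))\epsilon_\vartheta$. Exchanging $\theta$ and $\vartheta$ gives $\epsilon_\theta\sim\epsilon_\vartheta$. Thus the variance of $\mu Z/\epsilon_\theta$ tends to one, and so does its covariance $\mu G_\theta$ with $\eta_T$. Consequently,
\[
(\theta_T^*-\theta)/r_T=\eta_T/\xi_T+o_{\prob}(1).
\]
For bounded $u$, the laws \eqref{eq:lamn} are contiguous to $Q_0$, so the expansion holds under $Q_u$ as well. The law of $\eta_T/\xi_T-u$ under $Q_u$ is that of $\cauchy/\|\xi_T\|_2$, and the claim follows.

3. Let $v=G'-\theta G$ and $k=\lfloor q\rfloor+1$. At $t=T-x$, the function $T^\beta(t^{-\beta}v)^{(k)}$ tends to $\theta^ke^{-\theta x}$, is bounded by $Ce^{-\theta x/2}$, and vanishes for $x\ge T/2$. By \eqref{eq:L}, $T^\kappa\cL v(T-x)\to\theta^qe^{-\theta x}/\Gamma(q)$, with the same majorant. Hence $T^{2\kappa}\|G\|_{[0,T]}^2\to\theta^{2\nu}/(2\Gamma(q)^2)$.
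\end{proof}

\section{Minimax bound for a fixed number of observations}\label{s:4}
A \emph{procedure with $m+2$ observations} selects $m+2$ times in $[0,T]$ one after another and then returns an estimate. Each time is a measurable function of the values of $Z$ already seen. The times need not increase and may be arbitrarily close to each other. With $\varsigma_m$ from Remark~\ref{rem:best}, put
\[
\sigma_m^*=\begin{cases}\sqrt2\,\Gamma(q)\,\theta^{-\nu},&\gamma<m-\frac12,\\ \theta^{-m}\varsigma_m,&\gamma\ge m-\frac12.\end{cases}
\]

\begin{thm}\label{th:lower}
Assume \eqref{eq:cond}, and let $\theta>0$, $m\ge0$. Every procedure with $m+2$ observations satisfies
\[
\mathcal R\bigl(\check\theta,\lambda_me^{-\theta T}\bigr)\ge\ME w\left(\frac{\sigma_m^*}{\|\xi\|_2}\,\cauchy\right).
\]
In particular, the rate of Theorem~\ref{th:upper} is optimal. If $\gamma\ge m-\frac12$, the right-hand side is the infimum of the local risk over all such procedures.
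\end{thm}

Since $\lambda_m=O(T^\kappa)$ exactly when $m>\gamma+\frac12$, Theorems~\ref{th:upper}, \ref{th:eff} and~\ref{th:lower} have the following consequence.

\begin{corollary}
The optimal order $T^{\alpha+\beta}e^{-\theta T}$ of the continuous record can be attained, locally uniformly in $\theta$, with a fixed number $k\ge2$ of observations if and only if $k\ge\lfloor\gamma+\frac72\rfloor$.
\end{corollary}

Given times $t_0>t_1>\cdots$, let $\pi_j$ be the probability law on $(t_j,t_{j-1})$ with density proportional to $e^{-\theta s}$. Suppose that $t_j\ge T/2+1$ and $g(t)=\int_0^te^{\theta(t-s)}v(s)\,ds$. Since $G'-\theta G=\phi$ on $(t_j,t_{j-1})$,
\begin{equation}\label{eq:pi}
e^{-\theta t}\bigl(g(t)-G(t)\bigr)\Big|_{t_j}^{t_{j-1}}=0\quad\Longleftrightarrow\quad\pi_jv=\pi_j\phi .
\end{equation}
The main step is a bound on the information that is uniform in the times.

\begin{lemma}\label{l:budget}
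We have $\limsup_{T\to\infty}\lambda_m\sup_S\|G\|_{S\cup\{\sqrt T\}}\le1/\sigma_m^*$, where the supremum is over all $S\subset[0,T]$ with at most $m+2$ points.
\end{lemma}

\begin{proof}
For $\nu<m$ this follows from the third statement of Theorem~\ref{th:eff}. Let $m\le\nu$. By monotonicity we may take $S=\{t_0>\dots>t_{m+1}\}$. In the notation of Lemma~\ref{l:cut}, set $\psi=\psi_{T,T/4}$ if $m<\nu$, and $\psi=\psi_{T,\sqrt T,K}$ with $K=\lfloor\log_2(\sqrt T/4)\rfloor$ if $m=\nu$. Then $\psi=1$ on $[T-\sqrt T,T]$. Lemmata~\ref{l:sob} and~\ref{l:cut} give, for $p(t)=\sum_{j\le m}a_j(t-T)^j$ with bounded coefficients,
\begin{equation}\label{eq:poly}
\|\cL(\psi p)\|+\|\psi p\|_{[0,T]}\le\bigl(C|a_m|+o(1)\bigr)/\lambda_m .
\end{equation}

\emph{Step 1: sets with a point far from $T$.} Using divided differences (Appendix~\ref{s:B}), put
\[
c=\frac{G_0[t_0,\dots,t_{m+1}]}{\phi[t_0,\dots,t_{m+1}]},\qquad F=G_0-c\phi,\qquad
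p(t)=\sum_{j=0}^mF[t_0,\dots,t_j]\prod_{i<j}(t-t_i).
\]
Since $F[t_0,\dots,t_{m+1}]=0$, we have $p=F$ on all of $S$. By Lemma~\ref{l:dd}(iii), $c+T-t_0$ is bounded. Hence $|F^{(j)}(t)|\le Ce^{-\theta(T-t)/2}$ for $t\le t_0$. Lemma~\ref{l:dd}(i) and the inequality $1+T-t_i\le(1+T-t_0)(1+t_0-t_i)$ show that the coefficients $a_j$ of $p$ are bounded. Moreover,
\[
|a_m|=|F[t_1,\dots,t_{m+1}]|\le C/(1+T-t_{m+1}).
\]
The function $\psi p+\chi(1-\psi)F+c\chi\phi$ equals $G$ on $S\cup\{\sqrt T\}$. By \eqref{eq:full} and Lemma~\ref{l:op}, its last two terms have norm $O(T^Ce^{-\theta\sqrt T})$. So \eqref{eq:poly} proves the required bound whenever $T-t_{m+1}\ge A$, for a sufficiently large constant $A$.

\emph{Step 2: sets contained in $[T-A,T]$.} Let $f_0$ be the function of least norm that is supported in $J=[2\sqrt T,T-\log T]$ and for which $v_0=\cM f_0$ satisfies
\[
v_0^{(j)}(T)=0\quad(j<m),\qquad v_0^{(m)}(T)=1.
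\]
Then $1/\|f_0\|$ is the distance in $L^2(J)$ from $s^\alpha k_s^{(m)}(T)$ to the span of $s^\alpha k_s^{(j)}(T)$, $j<m$. Substitute $s=Tz$. If $m<\nu$, the Gram matrix of the functions $z^\alpha k_z^{(j)}(1)$, $j\le m$, on $J/T$ tends to their nonsingular Gram matrix on $(0,1)$. If $m=\nu$, all entries converge except the last diagonal one, which is equivalent to $(\gamma^{\underline m})^2\log T$. By Remark~\ref{rem:best}, in both cases
\[
\|f_0\|\sim1/(\varsigma_m\lambda_m).
\]
For $t\in[T-A,T]$ and $s\in J$ we have $|k_s^{(m+1)}(t)|\le CT^\beta(T-s)^{\gamma-m}/\log T$. By the Cauchy--Schwarz inequality, $|v_0^{(m+1)}(t)|\le C/\log T$. So $v_0^{(m)}\to1$ uniformly on $[T-A,T]$, and the lower derivatives are bounded there.

A continuous function with zero $\pi_j$-mean has a zero in $(t_j,t_{j-1})$. Hence, for $v\in C^m[T-A,T]$, there is a unique polynomial $\mathcal Pv$ of degree at most $m$ with $\pi_j\mathcal Pv=\pi_jv$, $1\le j\le m+1$, and it interpolates $v$ at $m+1$ distinct points. Its $m$th derivative is thus a value of $v^{(m)}$. By Newton's formula, its coefficients in powers of $t-T$ are bounded by $C\|v\|_{C^m[T-A,T]}$. Put
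\[
b=(\mathcal P\phi)^{(m)}\in(0,\theta^m],\qquad p=\mathcal P\phi-b\,\mathcal Pv_0,\qquad v=bv_0+\psi p.
\]
The coefficients of $p$ are bounded, and the leading one tends to zero uniformly in $S$. By \eqref{eq:poly}, $v=\cM f$ with $\|f\|\le(\theta^m/\varsigma_m+o(1))/\lambda_m$. Also $\pi_jv=\pi_j\phi$ for $1\le j\le m+1$.

By \eqref{eq:pi}, the function $e^{-\theta t}(g-G)$ is constant on $S$. This constant is $O(T^Ce^{-2\theta\sqrt T})$, because $v=0$ on $[0,2\sqrt T]$. We remove it by adding to $v$ a smooth bump of size $O(T^Ce^{-\theta\sqrt T})$ supported in $(\sqrt T,\sqrt T+1)$. This has a negligible effect on $\|f\|$, and now $g=G$ on $S\cup\{\sqrt T\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $s=\sqrt T$ and $h=u\lambda_me^{-\theta T}$ with $u$ bounded. By Lemma~\ref{l:shift}, we may assume that the observed path is $Z+u\lambda_m\xi_sG$. Reveal its value at time $s$ in advance. This value determines $\xi_s$, and its law does not depend on $u$.

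Given the earlier observations, the next time is determined, and the next value is Gaussian with a variance that does not depend on $u$. Observations of zero conditional variance carry no information, since $\|G\|_{[0,T]}<\infty$, and we omit them. Let $\varepsilon_i$ be the $i$th standardized innovation computed for $u=0$, and let $g_i$ be the same linear combination of the values of $G$. Under $u$, the conditional law of $\varepsilon_i$ is $\mathcal N(u\lambda_m\xi_sg_i,1)$. By Gram--Schmidt orthogonalization, $\sum_ig_i^2=\|G\|_{S\cup\{s\}}^2$, where $S$ is the realized set of times. So the likelihood has the form required in Lemma~\ref{l:bayes}, with
\[
B=\lambda_m^2\xi_s^2\|G\|_{S\cup\{s\}}^2\le(1+o(1))\,\xi_s^2/(\sigma_m^*)^2.
\]
The term $o(1)$ is deterministic by Lemma~\ref{l:budget}, and the lower bound follows. Its sharpness for $\gamma\ge m-\frac12$ follows from Theorem~\ref{th:upper} and Remark~\ref{rem:best} by letting $\Delta\downarrow0$.
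\end{proof}

\section{Optimal rate for irregular observations}\label{s:5}
Now the number of observations is unrestricted. Let $S=\{T=t_0>t_1>\cdots\}\subset[0,T]$ satisfy
\begin{equation}\label{eq:sep}
t_{j-1}-t_j\ge1\ \text{ for all } j,\qquad t_1\ge3T/4.
\end{equation}
After the last point of $S$, continue the sequence by the fictitious points $-T,-2T,\dots$, and put $d_j=t_1-t_{j+1}$, $j\ge1$. For $\nu\ge0$ let $n=\lfloor\nu\rfloor$ and $P=d_1\cdots d_n$, the empty product being one. Define
\[
\Psi=\begin{cases}
1,&\nu<0,\\
P\,d_{n+1}^{\,\nu-n},&\nu>0,\ \nu\notin\mathbb Z,\\
P\sqrt{1+\log\Omega},&\nu\in\{0,1,\dots\},
\end{cases}
\qquad
\Omega=\begin{cases}
d_1,&n=0,\\
\min\limits_{k>n}\dfrac{d_k^2}{d_n(d_k-d_1)},&n\ge1.
\end{cases}
\]

\begin{thm}\label{th:rate}
Assume \eqref{eq:cond}, and let $\theta>0$. Uniformly over the sets $S$ satisfying \eqref{eq:sep}, the optimal accuracy of Theorem~\ref{th:eff} is
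\[
r_T(S)\asymp\frac{T^{\alpha+\beta}e^{-\theta t_1}}{T-t_1}\,\Psi .
\]
\end{thm}

\begin{remark}
For the regular grid with any step $\Delta=\Delta_T\in[1,T/4]$, the factor $\Psi$ has order $1$, $\sqrt{1+\log\Delta}$ or $\Delta^{\gamma+1/2}$ for $\gamma<-\frac12$, $\gamma=-\frac12$ or $\gamma>-\frac12$. So the three regimes of \eqref{eq:old} reappear, with the sampling step in place of the horizon.
\end{remark}

Put $B=(T-t_1)e^{-\theta(T-t_1)}\ge e^{-\theta T/4}$. The theorem says that $\|G\|_S\asymp T^{-\kappa}B/\Psi$. We prove the two inequalities separately, using the Sobolev seminorms $|\cdot|_s$ and $|\cdot|_*$ of Appendix~\ref{s:A}.

\begin{lemma}\label{l:low}
Under \eqref{eq:sep}, $\|G\|_S\ge C^{-1}T^{-\kappa}B/\Psi$.
\end{lemma}

\begin{proof}
Take the optimal $f$ in \eqref{eq:rep} for $G$. Lemma~\ref{l:sob} provides $v$, supported in $[T/4,2T]$, with $v=\cM f$ on $[T/2,T]$ and $|v|_q\le CT^\kappa\|G\|_S$. We must show that $B\le C\Psi|v|_q$. By \eqref{eq:pi}, $\pi_1v=\pi_1\phi\ge\theta B$. If $\nu<0$, Lemma~\ref{l:emb}(i) completes the proof.

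Let $\nu\ge0$. Keep only $t_0,\dots,t_{n+2}$. When $\nu$ is a positive integer, use $t_{k+1}$ in place of $t_{n+2}$, where $k$ attains the minimum in $\Omega$. Form the laws $\pi_j$ from the retained points. If a retained $t_j$ is less than $2T/3$, replace it by $-jT$ and let $\pi_j$ be uniform on $(t_j,t_j+1)$.

Compute $\Psi$ from the new points, using $k=n+1$ in $\Omega$. It is at most a constant times the old value. Indeed, a distance that changes in the replacement was at least $T/12$ and becomes $O(T)$. If there is a replacement and $\nu$ is a positive integer, then the old $\Omega$ is at least $\max(1,T/(12d_n))$, and the new one is at most a constant times this. For the new points we have $\pi_jv=\pi_j\phi+O(e^{-\theta T})$, by \eqref{eq:pi} for the unchanged points and because $\pi_jv=0$ for the others.

Let $x_j\sim\pi_j$, $1\le j\le n+2$, be independent, and put $V(x)=\prod_{i<j}(x_i-x_j)>0$. Up to a fixed sign, $V(x)v[x_1,\dots,x_{n+2}]$ is the determinant with rows $(1,x_j,\dots,x_j^n,v(x_j))$. Its expectation is the determinant of the expected rows. Therefore
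\begin{equation}\label{eq:det}
\ME V(x)v[x_1,\dots,x_{n+2}]=\ME V(x)\phi[x_1,\dots,x_{n+2}]+O(T^Ce^{-\theta T}).
\end{equation}
Let $V_0=\prod_{2\le i<j\le n+2}(t_i-t_j)\ge1$. The event $\{x_j\le t_j+\frac12,\ j\ge2\}$ is independent of $x_1$ and has probability at least $1/C$. On this event, Lemma~\ref{l:dd}(ii) gives $V(x)\phi[x_1,\dots,x_{n+2}]\ge\phi(x_1)V_0/C$. Hence the right-hand side of \eqref{eq:det} is at least $BV_0/C$. It remains to bound the left-hand side by $C|v|_qV_0\Psi$.

If $\nu=0$, the left-hand side is $\pi_1v-\pi_2v$, and Lemma~\ref{l:emb}(iii) applies with $\ell=d_1$, $\ell_1=\ell_2=1$. If $\nu>0$, put $\ell=x_1-x_{n+2}$, $\ell_1=x_1-x_{n+1}$ and $\ell_2=x_2-x_{n+2}$. We have
\[
\ell\,v[x_1,\dots,x_{n+2}]=v[x_1,\dots,x_{n+1}]-v[x_2,\dots,x_{n+2}].
\]
By \eqref{eq:HG} and Lemma~\ref{l:emb}(ii), (iii), applied to $v^{(n)}$,
\[
V(x)\bigl|v[x_1,\dots,x_{n+2}]\bigr|\le C|v|_q\frac{V(x)}{\ell}\times
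\begin{cases}\ell^{\nu-n},&\nu>n,\\ \sqrt{1+\log(\ell^2/(\ell_1\ell_2))},&\nu=n.\end{cases}
\]
Now $x_i-x_j\le H(t_i-t_j)$ for $i<j$, where $H=1+\max_i(x_i-t_i)$ has bounded moments of every order. The last bound increases when every $x_i-x_j$ is replaced by $H(t_i-t_j)$. For $\nu=n$ this holds because $\ell_1\ell_2$ is a factor of $V(x)/\ell$, and $z\sqrt{1+\log(\ell^2/z)}$ increases both in $\ell$ and in $z\in(0,\ell^2]$. After the replacement the bound is $C|v|_qH^CV_0\Psi$, and we take expectations.
\end{proof}

\begin{lemma}\label{l:up}
Under \eqref{eq:sep}, $\|G\|_S\le CT^{-\kappa}B/\Psi$.
\end{lemma}

\begin{proof}
Let $\chi_1$ be a translate of a fixed smooth step function, equal to one for $t\le t_1$ and to zero for $t\ge t_1+1$. Then $\chi_1G=G$ on $S$ and $|\chi_1G|_*\le CB$. By \eqref{eq:full} and Lemma~\ref{l:sob}, this settles all cases in which $\Psi$ is bounded. In particular, we may assume that $\nu\ge0$.

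Suppose that $\psi$ is a smooth function with values in $[0,1]$ and with bounded derivatives, such that
\begin{itemize}
\item $\psi=1$ on $[t_1-L,t_1+1]$, for some $L>0$;
\item $\psi=0$ at all $t_j$ with $j\ge n+2$, and outside $[t_1-T/12,t_1+T/12]$.
\end{itemize}
Let $\mathcal Q$ denote polynomial interpolation at $t_1,\dots,t_{n+1}$, and put
\[
c=-\frac{\psi(T)\,\mathcal QG_0(T)}{1-\psi(T)\,\mathcal Q\phi(T)},\qquad F=G_0-c\phi,\qquad p=\mathcal QF.
\]
All divided differences of $\phi$ are positive, so Newton's formula gives $0<\mathcal Q\phi(T)<1$. Hence $|c|$ is largest when $\psi(T)=1$. In that case $p(T)=F(T)$, so that $F[t_0,\dots,t_{n+1}]=0$. Lemma~\ref{l:dd}(iii) now shows that always $|c|\le(n+1)/\theta$. Consequently,
\begin{equation}\label{eq:Fb}
|F^{(j)}(t_1-x)|\le CBe^{-\theta x/2},\quad x\ge-1.
\end{equation}
The function $\psi p+\chi\chi_1(1-\psi)F+c\chi\phi$ equals $G$ on $S$; at the point $T$ this is due to the choice of $c$. By \eqref{eq:full} and Lemmata~\ref{l:op} and~\ref{l:sob},
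\begin{equation}\label{eq:master}
\|G\|_S\le CT^{-\kappa}\bigl(|\psi p|_*+Be^{-\theta L/2}\bigr)+CT^Ce^{-\theta T/2}.
\end{equation}
The last term is negligible, since $B\ge e^{-\theta T/4}$ and $\Psi\le CT^C$. Set $d_0=1$. Newton's formula, \eqref{eq:Fb} and Lemma~\ref{l:dd}(i) give
\begin{equation}\label{eq:coef}
p(t)=\sum_{j\le n}a_j(t-t_1)^j,\qquad|a_j|\le C(B/P)\,d_n^{\,n-j}.
\end{equation}
It remains to choose $\psi$, using the functions of Lemma~\ref{l:cut}.

1. Let $\nu$ be non-integer, or let $\Omega$ be bounded by a large constant. Put $R=d_{n+1}/(12(n+2))\le T/12$. If $R<2$, then $\Psi$ is bounded. Otherwise take $\psi=\psi_{t_1,R}$ and $L=R/2$. By \eqref{eq:coef} and Lemma~\ref{l:cut}, the bracket in \eqref{eq:master} is at most $CBR^{n-\nu}/P\le CB/\Psi$.

In the remaining cases $\nu=n$ and $\Omega$ is large. Put $K=\lfloor\frac13\log\Omega\rfloor$, so that $\Psi\asymp P\sqrt K$ and $4^K/\Omega$ is small. Testing the minimum in $\Omega$ at the first admissible fictitious point gives $\Omega d_n\le CT$; for $n=0$ this is obvious. So the functions $\psi$ below are supported within $T/12$ of $t_1$. For $n\ge1$, the definition of $\Omega$ shows that each $k>n$ is of one of two types:
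\begin{align*}
\text{far:}&\quad d_k\ge2d_1,\ \text{ and then }\ d_k-d_1\ge d_k/2\ge\Omega d_n/4;\\
\text{near:}&\quad d_k<2d_1,\ \text{ and then }\ d_k-d_1\le R_0\coloneqq4d_1/\Omega.
\end{align*}

2. Let $n=0$, or let $n+1$ be far. Take $L=2^Kd_n$ and $\psi=\psi_{t_1,L,K}$. This function vanishes at distances from $t_1$ of at least $4^Kd_n$, and $4^Kd_n\le d_{n+1}$. By \eqref{eq:coef} and Lemma~\ref{l:cut}, $|\psi p|_*\le CB/(P\sqrt K)$. Also $e^{-\theta L/2}\le C/(P\sqrt K)$.

3. Let $n\ge1$, and let $n+1$ be near. Then $R_0\ge1$ by \eqref{eq:sep}. Take
\[
\psi=\psi_{t_2,2^Kd_1,K}-\psi_{t_2,R_0,K},\qquad L=d_1/2.
\]
This function takes values in $[0,1]$ and equals one for $2^KR_0\le|t-t_2|\le2^Kd_1$. It vanishes for $|t-t_2|\le R_0$ and for $|t-t_2|\ge4^Kd_1$, hence at all $t_j$ with $j\ge n+2$. Write $p$ in Newton's form with the nodes ordered as $t_2,\dots,t_{n+1},t_1$. The first $n$ coefficients are $O(Be^{-\theta d_1/2})$ and the last one is $O(B/P)$. Since $P\le(2d_1)^n$, all of them are $O(B/P)$. The first $n$ nodes lie within $R_0$ of $t_2$, so the coefficient of $(t-t_2)^j$ in $p$ is $O((B/P)R_0^{n-j})$. Lemma~\ref{l:cut}, applied to both terms of $\psi$, gives $|\psi p|_*\le CB/(P\sqrt K)$. Finally, $\Omega\le4d_1$, and therefore $e^{-\theta L/2}\le C/(P\sqrt K)$.
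\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Combine Lemmata~\ref{l:low} and~\ref{l:up} with the definition of $r_T(S)$.
\end{proof}

\begin{appendix}
\section{Auxiliary results}\label{s:A}
Let $I^a$ denote the Riemann--Liouville integral of order $a$, so that $\cM f=\Gamma(q)t^\beta I^q(t^\alpha f)$. In particular, $\cM$ is injective. With $k=\lfloor q\rfloor+1$, define the causal operator
\begin{equation}\label{eq:L}
\cL v=\Gamma(q)^{-1}t^{-\alpha}I^{k-q}\bigl[(t^{-\beta}v)^{(k)}\bigr].
\end{equation}

\begin{lemma}\label{l:op}
\leavevmode
\begin{enumerate}[(i)]
\item There is an integer $N$ such that every $v=I^Ny$ with $y\in L^2[0,T]$ satisfies $v=\cM\cL v$ and $\|\cL v\|\le CT^C\|y\|$.
\item For each integer $j\ge0$ we have $I^jX=\cM f_j$, where $f_j$ is adapted and $\ME\|f_j\|^2\le CT^{2j+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $N>k+|\alpha|+|\beta|+1$. The Cauchy--Schwarz inequality and the Leibniz rule give $|(t^{-\beta}v)^{(j)}|\le Ct^{N-j-\beta-1/2}\|y\|$ for $j\le k$. Hence $t^{-\beta}v=I^k[(t^{-\beta}v)^{(k)}]$ and $|\cL v(t)|\le Ct^{N-\rho}\|y\|$.

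(ii) The following identity is an analogue of the representation found by Kleptsyna and Le Breton \cite{KB} in the fractional Brownian case. Put
\[
a(x)=x^\alpha\Bigl(1-\beta\int_x^1y^{\beta+\gamma}dy\Bigr),\qquad \mathcal Af(t)=\int_0^ta(s/t)f(s)\,ds.
\]
Since $|a(x)|\le C(x^\alpha+x^{\rho-1/2})(1+|\log x|)$, we have $a\in L^2(0,1)$. So the Hilbert--Schmidt norm of $\mathcal A$ on $L^2[0,T]$ is at most $CT$. For $i=0,1,\dots$,
\[
\mathcal At^i=\frac{(i+\alpha+\gamma+2)\,t^{i+1}}{(i+\alpha+1)(i+\rho+\frac12)},\qquad
\cM t^i=\mathrm B(i+\alpha+1,\gamma+1)\,t^{i+\rho-1/2}.
\]
It follows that $I\cM=\cM\mathcal A$ on polynomials. Thus the kernels of these operators, as integrable functions of $s\in(0,t)$, have equal moments and coincide. By the stochastic Fubini theorem, $X=\cM f_0$ with $f_0(t)=\int_0^ta(s/t)\,dW_s$, and $\ME f_0(t)^2=Ct$. Now take $f_j=\mathcal A^jf_0$.
\end{proof}

For functions on $\mathbb R$ put $|v|_s^2=\int|\omega|^{2s}|\hat v(\omega)|^2d\omega$ and $|v|_*=|v|_q+|v|_{q+1}$.

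\begin{lemma}\label{l:sob}
If $v$ is smooth and supported in $[T/2,2T]$, then $\|\cL v\|\le CT^{-\kappa}|v|_q$. Conversely, for each $f\in L^2[0,T]$ there is $v\in H^q(\mathbb R)$, supported in $[T/4,2T]$, such that $v=\cM f$ on $[T/2,T]$ and $|v|_q\le CT^\kappa\|f\|$.
\end{lemma}

\begin{proof}
By scaling we may take $T=1$. For functions supported in a fixed compact set, $|\cdot|_q$ is equivalent to the $H^q$ norm, and multiplication by a smooth function is bounded. On $C_c^\infty(0,\infty)$, the operator $v\mapsto I^{k-q}v^{(k)}$ is the Fourier multiplier $(i\omega)^q$. This proves the first claim.

For the second, extend $f$ by zero and multiply $\cM f$ by a smooth function that equals one on $[1/2,1]$ and is supported in $[1/4,2]$. The part of $f$ on $[0,1/8]$ contributes a smooth function with derivatives $O(\|f\|)$. For the other part, $\|s^\alpha f\|\le C\|f\|$. We may truncate the convolution kernel $t_+^\gamma$ smoothly beyond $t=2$, and its Fourier transform is then $O((1+|\omega|)^{-q})$.
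\end{proof}

\begin{lemma}\label{l:emb}
Let $u\in L^2(\mathbb R)$, and let $M_1,M_2$ be probability densities.
\begin{enumerate}[(i)]
\item If $0<s<\frac12$ and $M_1\le C$, then $|\int uM_1|\le C|u|_s$.
\item If $0<s<1$, then $|u(x)-u(y)|\le C|u|_{s+1/2}|x-y|^s$.
\item If $M_i\le C/\ell_i$, $\ell_i\le\ell$, and $\int|x-z|M_i(x)\,dx\le C\ell$ for some common $z$, then
\[
\Bigl|\int u\,(M_1-M_2)\Bigr|\le C|u|_{1/2}\sqrt{1+\log(\ell^2/(\ell_1\ell_2))}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality to the Fourier transforms. For (i), use $|\hat M_1|\le1$ and $\int|\hat M_1|^2\le C$. For (ii), use $\int|e^{i\omega x}-e^{i\omega y}|^2|\omega|^{-2s-1}d\omega=C|x-y|^{2s}$. For (iii), we bound $\int|\hat M_1-\hat M_2|^2|\omega|^{-1}d\omega$. On $|\omega|\le1/\ell$ the difference is at most $C\ell|\omega|$. Since $|\hat M_i|\le1$ and $\int|\hat M_i|^2\le C/\ell_i$, splitting at $|\omega|=1/\ell_i$ gives $\int_{|\omega|>1/\ell}|\hat M_i|^2|\omega|^{-1}d\omega\le2\log(\ell/\ell_i)+C$.
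\end{proof}

Fix a smooth $\psi_0$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and to zero outside $(-1,1)$.

\begin{lemma}\label{l:cut}
For $R\ge1$ and $K\in\mathbb N$ put
\[
\psi_{z,R}(t)=\psi_0\Bigl(\frac{t-z}R\Bigr),\qquad\psi_{z,R,K}=\frac1K\sum_{i=1}^K\psi_{z,2^iR}.
\]
Let $p(t)=\sum_{j\le n}a_j(t-z)^j$ with $|a_j|\le AR^{n-j}$, where $n\ge0$ is any fixed integer. Then $|\psi_{z,R}\,p|_*\le CAR^{n-\nu}$. If $n=\nu$, then also $|\psi_{z,R,K}\,p|_*\le CA/\sqrt K$.
\end{lemma}

\begin{proof}
By scaling, $|(t-z)^j\psi_{z,R}|_s=C_{j,s}R^{j+1/2-s}$. This gives the first bound. For the second, all terms except the one with $j=n$ and $s=q$ form geometric series in $i$ and contribute $O(A/K)$. Let $u=t^n\psi_0$ and $u_b(t)=b^nu(t/b)$. For $b\ge1$, the inner product of $u_1$ and $u_b$ associated with $|\cdot|_q$ is at most
\[
\int|\omega|^{2n+1}b^{n+1}|\hat u(b\omega)\hat u(\omega)|\,d\omega\le Cb^{-n-1}
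\]
in absolute value. As $q=n+\frac12$, the inner product of $u_a$ and $u_{ab}$ does not depend on $a$. Hence $|\sum_{i\le K}u_{2^iR}|_q^2\le CK$.
\end{proof}

\section{Divided differences and related bounds}\label{s:B}
For $x_0>\dots>x_j$, let $F[x_0,\dots,x_j]$ denote the divided difference of $F$. For $j\ge1$, the Hermite--Genocchi and B-spline representations (see \cite{deBoor}) read
\begin{equation}\label{eq:HG}
F[x_0,\dots,x_j]=\int_{\Sigma}F^{(j)}\Bigl(x_0-\sum_{i=1}^jy_i(x_0-x_i)\Bigr)dy=\frac1{j!}\int F^{(j)}M.
\end{equation}
Here $\Sigma=\{y\in[0,1]^j:\sum y_i\le1\}$, and $M$ is a probability density on $[x_j,x_0]$ bounded by $j/(x_0-x_j)$.

\begin{lemma}\label{l:dd}
Put $\Pi=\prod_{i=1}^j(1+x_0-x_i)$.
\begin{enumerate}[(i)]
\item If $|F^{(j)}(x_0-x)|\le Ae^{-\theta x/2}$ for $x\ge0$, then $|F[x_0,\dots,x_j]|\le CA/\Pi$.
\item $\phi[x_0,\dots,x_j]\ge\phi(x_0)/(C\Pi)$.
\item $0\le G_0[x_0,\dots,x_j]/\phi[x_0,\dots,x_j]+T-x_0\le j/\theta$.
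\end{enumerate}
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. For (i), enlarge $\Sigma$ to the unit cube in \eqref{eq:HG}. For (ii), restrict the integral to $y_i\le1/(j(1+x_0-x_i))$. Since $G_0=\partial_\theta\phi$, the middle expression in (iii) is the logarithmic derivative in $\theta$ of
\[
\frac{\phi[x_0,\dots,x_j]}{\phi(x_0)}=\theta^j\int_\Sigma e^{-\theta\sum y_i(x_0-x_i)}dy=\int_{\theta\Sigma}e^{-\sum y_i(x_0-x_i)}dy.
\]
This function increases in $\theta$, and it decreases after division by $\theta^j$.
\end{proof}
\end{appendix}

\end{document}
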